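# Dimension-Free Guarantees for Decentralized Partially Observable Mean Field Control via Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field control (MFC) replaces a decentralized problem with $N$ agents by a problem for one representative agent. Under partial observability, Cui et al. (2024) proved that MFC solutions are asymptotically optimal among shared, memoryless, Lipschitz policies, with a rate only for finite spaces. For related models with Lipschitz data in dimension $D\ge3$, the sharp rate is $N^{-1/D}$. We remove this dependence on the dimension by averaging the coefficients of the MFC problem over $N$ independent samples from the mean field. If agents interact through a Hilbert-valued signal and have, for example, finitely many actions, the resulting *resampled* problem has error $O(N^{-1/2})$ at every fixed time, on arbitrary Polish state and observation spaces. Its solutions compete with heterogeneous, history-dependent policies, also under common noise. For discounted rewards we obtain an explicit dimension-free exponent and a matching lower bound. We also determine the worst-case rate for the original mean field limit under the original assumptions, and show that its optimal policies can be polynomially worse.

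## 1 Introduction

Decentralized partially observable Markov decision processes (Dec-POMDPs) describe teams whose members act on private information. When many agents interact only through their empirical distribution, MFC reduces the search for $N$ policies to the search for one. The usefulness of this reduction depends on how much is lost at a given $N$, and against which competitors.

**Partial observability & finite populations.** Cui et al. (2024) introduced decentralized partially observable MFC (Dec-POMFC). Their Theorem 1 gives convergence of the empirical mean field, uniformly over shared, memoryless, equi-Lipschitz policies. Their Corollaries 1 and 3 deduce approximate optimality within that class. These results are qualitative outside finite spaces, and common noise is left open.

Sanjari et al. (2022) prove asymptotic optimality of symmetric policies in exchangeable teams. Bayraktar & Kara (2026) treat agents that observe a common hidden state and have no local states. Over a finite horizon they obtain the rate $N^{-1/2}$ against heterogeneous policies for scalar actions, and indicate slower rates in higher dimensions.

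**Convergence rates in MFC.** For fully observed discounted problems, Motte & Pham (2022; 2023) bound the error by a power of the Wasserstein sampling error, which is of order $N^{-1/D}$ in dimension $D\ge3$. Mekkaoui & Pham (2026) extend this approach to non-exchangeable systems. In continuous time, Munoz (2026) proves the rate $N^{-1/D}$ for Lipschitz costs, matching an example of Daudin et al. (2024). Dimension-free rates are available when the dependence on the measure is linear or smooth (Sznitman, 1991; Chassagneux et al., 2019). This excludes natural swarm objectives such as the Wasserstein distance to a target formation.

**Related techniques.** Averaging coefficients over independent samples is the idea behind the independent projection of diffusions (Lacker, 2023). Cardaliaguet et al. (2023) apply such averaging to value functions as a proof device. We use it to define a control problem. Our coupling follows Sznitman (1991), and we pass from $N$ policies to their uniform mixture as in Bayraktar & Kara (2026).

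We also need to compare independent, non-identical samples with i.i.d. samples from their average law. Han & Niles-Weed (2024) and Liang & Han (2025) do this in $\chi^2$-divergence, after a random permutation. That divergence can grow with $N$ when the individual laws are mutually singular, as happens for deterministic policies. Lemma 1 gives a direct comparison for symmetric functions that covers this case.

**Our contribution.** The $N^{-1/D}$ error is a bias, and we show that it can be built into the mean field model.

1. We prove that the resampled Dec-POMFC has a dimension-free error, uniformly over heterogeneous, history-dependent policies (Theorem 1 and Corollary 1). This is the main result. To our knowledge it is the first such guarantee for nonlinear, merely Lipschitz dependence on the mean field.
2. Without additional assumptions, we make the theorem of Cui et al. quantitative and extend it to the same competitors and to common noise (Theorem 2). We also drop the extra hypotheses of their dynamic programming principle (Theorem 3).
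3. We show that both rates are sharp, including their dependence on the discount factor (Theorem 4).

## 2 Resampled Decentralized Partially Observable MFC

We define the finite problem and its two mean field models, state the guarantees, and then reduce to a Markov decision process (MDP). Proofs are in Appendices A–E.

The state, observation, action and common-state spaces $\mathcal X,\mathcal Y,\mathcal U,\mathcal S$ are Polish, and all maps are Borel. Each space carries a metric $d\le1$. This is either a complete metric inducing the topology, or the discrete metric $\mathbf 1\{a\ne b\}$ with the Borel structure unchanged.

We write $W$ for the corresponding 1-Wasserstein distance. It is at most the total variation distance $\|\mu-\nu\|_{\rm TV}=\sup_C|\mu(C)-\nu(C)|$, with equality for the discrete metric. By Kantorovich duality, $W(\mu,\nu)$ is a convex, positively homogeneous function of $\mu-\nu$. Optimal couplings can be chosen measurably, by Villani (2009, Corollary 5.22) in the first case and by maximal coupling in the second.

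### 2.1 Heterogeneous MFC-type multi-agent control

Agents $i\in[N]$ have initial states $x_0^i\sim\mu_0$ and private seeds $\omega^i$, uniform on $[0,1)$. A hidden common state starts from $s_0$, which has a given law. These variables are independent. With $\mu_t^N=\frac1N\sum_i\delta_{x_t^i}$ and a policy profile $\boldsymbol\pi=(\pi^1,\dots,\pi^N)$, the dynamics are

$$
\begin{aligned}
y_t^i&\sim P^y(x_t^i,s_t,\mu_t^N), & u_t^i&\sim\pi_t^i(\omega^i,y^i_{0:t}),\\
x_{t+1}^i&\sim P(x_t^i,u_t^i,s_t,\mu_t^N), & s_{t+1}&\sim P^s(s_t,\mu_t^N),
\end{aligned}\tag{1}
$$

with conditionally independent draws. The team maximizes $J^N(\boldsymbol\pi)=\mathbb E\sum_{t\ge0}\gamma^t r(s_t,\mu_t^N)$, where $\gamma\in(0,1)$. A profile $(\pi,\dots,\pi)$ is called *shared*, and its value is written $J^N(\pi)$.

**Assumption 1.**

(a) The maps $P,P^y,P^s,r$ are Lipschitz with constants $L_P,L_y,L_s,L_r$, with respect to the sum of the distances between their arguments.

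(b) The policy class $\Pi$ consists of all $\pi$ such that, for all $t,\omega,y_{0:t},y'_{0:t}$,
$$W\big(\pi_t(\omega,y_{0:t}),\pi_t(\omega,y'_{0:t})\big)\le L_\Pi\sum_{k\le t}d(y_k,y_k').$$

The choice of metrics covers several settings.

- For compact metric spaces and a one-point $\mathcal S$, this is the model of Cui et al. after rescaling. The class $\Pi$ contains their class $\Pi_0$ of $L_\Pi$-Lipschitz policies $\pi_t(y_t)$.
- For the discrete metric on $\mathcal Y$ and $L_\Pi=1$, the class $\Pi$ contains *all* policies. Dependence on an agent's own past actions is included, since its randomization can be stored in its seed. Here $P^y$ must be Lipschitz in total variation. This covers the alternative hypothesis of Cui et al., that $\mathcal X$ is finite and $P^y$ does not depend on $\mu$.
- For discrete metrics on all spaces, part (a) only asks for Lipschitz dependence on $\mu$ in total variation. No continuity in states or actions is required.

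### 2.2 Limiting and resampled MFC systems

Let $\hat\mu_N$ denote the empirical measure of $N$ i.i.d. samples from $\mu$. For a kernel or real function $K(z,\mu)$, where $z$ collects the other arguments, set

$$K_N(z,\mu)=\mathbb E\,K(z,\hat\mu_N),\qquad K_\infty=K.$$

Fix $n\in\{N,\infty\}$ and $\pi\in\Pi$. A representative agent starts from $\bar x_0\sim\mu_0$, the common state $\bar s_0$ has the law of $s_0$, and

$$
\begin{aligned}
\bar y_t&\sim P_n^y(\bar x_t,\bar s_t,\mu_t), & \bar u_t&\sim\pi_t(\omega,\bar y_{0:t}),\\
\bar x_{t+1}&\sim P_n(\bar x_t,\bar u_t,\bar s_t,\mu_t), & \bar s_{t+1}&\sim P_n^s(\bar s_t,\mu_t).
\end{aligned}\tag{2}
$$

Here $\mu_t=\mathcal L(\bar x_t\mid\bar s_{0:t})$ is constructed recursively, by running the agent along each fixed path of the common state. The objective is $\bar J_n(\pi)=\mathbb E\sum_t\gamma^t r_n(\bar s_t,\mu_t)$.

For $n=\infty$ this is the usual **limiting Dec-POMFC**. For $n=N$ we call it the **resampled Dec-POMFC**. It still has one agent and one policy, and $N$ enters only through its coefficients.

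The *mixture* $\bar\pi$ of a profile $\boldsymbol\pi\in\Pi^N$ uses its seed to choose one of the $N$ policies:
$$\bar\pi_t(\omega,\cdot)=\pi_t^i(N\omega-i+1,\cdot)\quad\text{for }\omega\in\big[\tfrac{i-1}N,\tfrac iN\big).$$
It belongs to $\Pi$. The mixture of $(\pi,\dots,\pi)$ generates the same mean fields and value as $\pi$.

**Approximation guarantees.** The dimension-free result uses two further assumptions. Section 3 shows that neither can simply be omitted.

**Assumption 2.** There is $B\ge1$ with the following property. For each $K\in\{P,P^y,P^s\}$, with Lipschitz constant $L_K$, and each $z$, there is a map $\Phi$ from $\mathcal P(\mathcal X)$ to a separable Hilbert space such that, for all $\mu,\nu$,
$$W\big(K(z,\mu),K(z,\nu)\big)\le\|\Phi(\mu)-\Phi(\nu)\|\le BL_K\|\mu-\nu\|_{\rm TV}.$$

This places no condition on the reward and requires no differentiability. It holds with $B=1$, in every dimension, when $K(z,\mu)$ is the law of a Euclidean vector $F(z,\mu,\zeta)$ with noise $\zeta$ and
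$$\mathbb E|F(z,\mu,\zeta)-F(z,\nu,\zeta)|^2\le L_K^2W(\mu,\nu)^2.$$
Indeed, take $\Phi(\mu)=F(z,\mu,\cdot)\in L^2$. It also holds for Lipschitz kernels into a finite set, using a multiple of the probability vector, and for Hellinger-Lipschitz densities, using their square roots.

**Assumption 3.** There are $A\ge1$ and a probability kernel $R$ such that $P(x,u,s,\mu)\le A\,R(x,s,\mu)$ as measures, for all $x,u,s,\mu$.

For finite $\mathcal U$ this always holds with $A=|\mathcal U|$, by averaging over actions. It also holds for bounded additive controls in Euclidean space with nondegenerate Gaussian noise. If the noise has density $\varphi$, take $A=\int\sup_u\varphi(z-u)\,dz$.

Fix any $\Lambda>1$ satisfying

$$2L_P+L_s+2L_PL_\Pi L_y\frac{\Lambda}{\Lambda-1}\le\Lambda.\tag{3}$$

It suffices that $\Lambda\ge1+2L_P+L_s+2L_PL_\Pi L_y$. When $L_y=0$, it suffices that $\Lambda\ge2L_P+L_s$.

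**Theorem 1.** *Under Assumptions 1–3, let $\boldsymbol\pi\in\Pi^N$. System (1) under $\boldsymbol\pi$ and the resampled system under $\bar\pi$ can be coupled so that, for all $t$ and all 1-Lipschitz $f:\mathcal S\times\mathcal P(\mathcal X)\to\mathbb R$,*

$$\mathbb E\big|f(s_t,\mu_t^N)-f_N(\bar s_t,\mu_t)\big|\le\frac{3B}{\sqrt N}\sum_{k=0}^t\Lambda^{t-k}A^{k/2}.$$

*For shared profiles, Assumption 3 is not needed and the bound holds with $A=1$.*

For the limiting system, let $M_N=\sup_\mu\mathbb E\,W(\hat\mu_N,\mu)$, where $\mu$ ranges over the mean fields that this system can reach under policies in $\Pi$. If $\mathcal X$ has a partition into $k$ sets of diameter at most $\delta$, then $M_N\le\delta+\frac12\sqrt{k/N}$. Thus $M_N\to0$ when $(\mathcal X,d)$ is compact. On $[0,1]^D$ with $D\ge3$, one has $\mathbb E\,W(\hat\mu_N,\mu)\le C_DN^{-1/D}$ for every $\mu$ (Fournier & Guillin, 2015).

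**Theorem 2.** *Under Assumption 1 alone, let $\boldsymbol\pi\in\Pi^N$. System (1) under $\boldsymbol\pi$ and the limiting system under $\bar\pi$ can be coupled so that, for all $t$,*

$$\mathbb E\big[d(s_t,\bar s_t)+W(\mu_t^N,\mu_t)\big]\le2M_N\sum_{k=0}^t\Lambda^k.$$

Theorem 2 combines known techniques. It implies Theorem 1 of Cui et al. by Jensen's inequality, because an equicontinuous family on the compact space $\mathcal P(\mathcal X)$ has a concave modulus of continuity.

**Approximate optimality.** For $\kappa>1$ define $\Omega_\kappa(\delta)=\sum_{t\ge0}\gamma^t\min(1,\kappa^t\delta)$. Splitting the sum where $\kappa^t\delta$ reaches one gives, as $\delta\to0$,

$$
\Omega_\kappa(\delta)\asymp
\begin{cases}
\delta,&\gamma\kappa<1,\\
\delta\log(1/\delta),&\gamma\kappa=1,\\
\delta^{\log(1/\gamma)/\log\kappa},&\gamma\kappa>1.
\end{cases}
$$

From now on $\kappa=\max(\Lambda,\sqrt A)$. For the upper bounds we take $\Lambda\ne\sqrt A$, increasing $\Lambda$ slightly if necessary, and put

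$$\Delta_N=\frac{3BL_r\kappa}{|\Lambda-\sqrt A|}\,\Omega_\kappa(N^{-1/2}),\qquad
\Delta_\infty=\frac{2L_r\Lambda}{\Lambda-1}\,\Omega_\Lambda(M_N).$$

**Corollary 1.** *Let $n=N$ under Assumptions 1–3, or $n=\infty$ under Assumption 1. Then $|\sup_{\Pi^N}J^N-\sup_\Pi\bar J_n|\le\Delta_n$. Every $\pi\in\Pi$ that is $\eta$-optimal for $\bar J_n$ satisfies*

$$J^N(\pi)\ge\sup_{\boldsymbol\pi\in\Pi^N}J^N(\boldsymbol\pi)-\eta-2\Delta_n.$$

*The same holds when both optimizations are restricted to shared policies from any subclass of $\Pi$, such as $\Pi_0$. In that case Assumption 3 is not needed and one takes $A=1$.*

Thus resampled solutions lose $O(N^{-1/2})$ when $\gamma\kappa<1$, and a dimension-free power of $N$ for every discount factor. Over a fixed finite horizon, Theorem 1 always gives $O(N^{-1/2})$. Giving the competitors a shared random seed changes nothing, since it only averages $J^N$ over profiles.

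### 2.3 Reduction to an MDP

Resampling preserves the Lipschitz constants, so the reduction of Cui et al. to a single-agent MDP remains available. Suppose that $\mathcal S$ is a point. Let $\check\Pi$ be the set of $L_\Pi$-Lipschitz maps $\mathcal Y\to\mathcal P(\mathcal U)$, and define

$$T_n(\mu,\check\pi)=\iiint P_n(x,u,\mu)\,\check\pi(du\mid y)\,P_n^y(dy\mid x,\mu)\,\mu(dx).$$

**Theorem 3.** *Suppose Assumption 1 holds, $\mathcal S$ is a point, and $\mathcal X,\mathcal Y,\mathcal U$ are compact for their metrics. For $n\in\{N,\infty\}$, the equation*
$$V(\mu)=r_n(\mu)+\gamma\max_{\check\pi\in\check\Pi}V(T_n(\mu,\check\pi))$$
*has a unique continuous solution and a Borel maximizer $\hat\pi(\mu)$. The policy defined by $\pi_t=\hat\pi(\mu_t)$ and $\mu_{t+1}=T_n(\mu_t,\pi_t)$ maximizes $\bar J_n$ over $\Pi_0$.*

For $n=\infty$, this removes the requirements of Hilbertian observations and finite actions from Theorem 2 of Cui et al. The sequence $(\mu_t)$ is computed in advance, so execution is decentralized.

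For the full class $\Pi$ and a nontrivial common state, the joint law of $(\bar s_{0:t},\omega,\bar y_{0:t-1},\bar x_t)$ serves as a deterministic MDP state, as in Bayraktar & Kara (2026). Corollary 1 does not require an exact maximizer to exist.

## 3 Lower Bounds

Part (a) below shows that no method of choosing a shared policy can improve the order of $\Delta_N$. Part (b) shows that the slower order $\Delta_\infty$ is a real loss of the policies obtained from the limiting system.

**Theorem 4.** *Fix $\gamma\in(0,1)$ and $\Lambda\ge2$. The models below have compact spaces and satisfy Assumptions 1–3 with $L_P=\Lambda/2$, $L_y=L_s=0$, $L_r\le2$, $B=1$ and $A=|\mathcal U|$.*

*(a) For all integers $A\ge2$ and $T\ge1$, and $N=A^T$, there is a model with $A$ actions in which every shared policy $\pi$ satisfies*
$$\sup_{\Pi^N}J^N-J^N(\pi)\ge\frac{\gamma^2}{800}\,\Omega_\kappa(N^{-1/2}).$$

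*(b) For all $D\ge3$ and $N\ge1$, there is a model with two actions and $M_N\le C_DN^{-1/D}$ in which $\bar J_\infty$ has a maximizer, and every maximizer $\pi$ satisfies*
$$\sup_{\pi'\in\Pi_0}J^N(\pi')-J^N(\pi)\ge\frac{\gamma^2}{32}\,\Omega_\Lambda(N^{-1/D}).$$

**Effect of resampling.** In the models of part (b) we have $\kappa=\Lambda$. By Corollary 1, resampled solutions lose only $O(\Omega_\Lambda(N^{-1/2}))$. On these models, resampling therefore multiplies the exponent of $N$ by at least $D/2$, for every discount factor.

**Role of the assumptions.** Taking $T=1$ and $A=N$ in part (a) gives a loss of at least $\gamma^3/800$. Without Assumption 3, there is thus no vanishing bound against heterogeneous profiles that is uniform over the spaces. Assumption 2 is needed even without control.

**Proposition 1.** *There are uncontrolled models, one for each $N$, with $L_P=A=1$ and $L_y=L_s=0$, and 1-Lipschitz functions $f$, for which the resampled system satisfies*
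$$\mathbb Ef(\mu_1^N)-f_N(\mu_1)\to e^{1/e-1}-e^{-1}>0.$$

## 4 Conclusion and Discussion

For Lipschitz data, the dimension dependence of mean field guarantees can be removed while keeping a single representative agent. One averages the coefficients over $N$ samples instead of letting $N$ tend to infinity. The remaining loss is governed by the amplification $\Lambda$ of errors and by the number $A$ of effective choices per step. Its order is sharp for $\Lambda\ge2$ and integers $A\ge2$ with $\Lambda\ne\sqrt A$.

The competitors here are decentralized, and we make no dimension-free claim against a controller that sees all states. We also do not bound the cost of solving the measure-valued MDP, or quantify the policy gradient approximation of Cui et al.

## Appendix A: Comparison of Heterogeneous and I.I.D. Samples

Let $\nu_1,\dots,\nu_N\in\mathcal P(\mathcal X)$ and $\nu=\frac1N\sum_i\nu_i$. Let $Z\sim\bigotimes_i\nu_i$ and $Z'\sim\nu^{\otimes N}$ be independent, with empirical measures $\mu_Z$ and $\mu_{Z'}$. Put

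$$g_i=\frac{d\nu_i}{d\nu},\qquad\chi=\frac1N\sum_i\int(g_i-1)^2\,d\nu.$$

A function on $\mathcal X^N$ has *differences at most $c$* if changing one coordinate changes its value by at most $c$ in norm. Such a function is bounded.

**Lemma 1.** *If $F:\mathcal X^N\to\mathbb R$ is symmetric and has differences at most $c$, then*
$$|\mathbb EF(Z)-\mathbb EF(Z')|\le2c\sqrt{N\chi}.$$

*Proof.* For $\tau\in[0,1]$ set $\sigma_i=\nu_i-\nu$, $m_i=\nu+\tau\sigma_i$ and $\Gamma(\tau)=\int F\,d\bigotimes_i m_i$. We must bound $|\Gamma(1)-\Gamma(0)|$.

Let $G_j(\sigma)$ be the same integral with the factor $m_j$ replaced by a signed measure $\sigma$. Since $\sum_i\sigma_i=0$, we have $\sum_iG_j(\sigma_i)=0$ for each $j$. Hence

$$\Gamma'(\tau)=\sum_iG_i(\sigma_i)=\frac1N\sum_i\sum_{j\ne i}\big(G_i(\sigma_i)-G_j(\sigma_i)\big).$$

By symmetry of $F$, we may swap coordinates $i$ and $j$ in $G_j(\sigma_i)$. Both integrals then have $\sigma_i$ in position $i$. They differ only in position $j$, where the difference of the factors is $m_j-m_i=\tau(\nu_j-\nu_i)$.

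For $\tau<1$, let $X_j\sim m_j$ be independent, and define

$$h_i(x_{-i})=\int F(x)\,\sigma_i(dx_i),\qquad
\ell_{ij}=\frac{d(\nu_j-\nu_i)}{dm_j}=\frac{g_j-g_i}{1-\tau+\tau g_j}.$$

We obtain

$$\Gamma'(\tau)=\frac\tau N\sum_i\mathbb E\Big[h_i(X_{-i})\sum_{j\ne i}\ell_{ij}(X_j)\Big].$$

Here $|h_i|\le c$, because $h_i$ is the difference of two averages of a function with oscillation at most $c$. For fixed $i$, the variables $\ell_{ij}(X_j)$ are independent and centered, and

$$\mathbb E\,\ell_{ij}(X_j)^2\le\frac1{1-\tau}\int(g_j-g_i)^2\,d\nu.$$

Since the $g_i$ average to one, $\sum_{i,j}\int(g_j-g_i)^2d\nu=2N^2\chi$. Applying Cauchy–Schwarz to the expectation and then to the sum over $i$ gives

$$|\Gamma'(\tau)|\le\frac{\tau c}{N}\sqrt N\sqrt{\frac{2N^2\chi}{1-\tau}}=c\sqrt{2N\chi}\,\frac{\tau}{\sqrt{1-\tau}}.$$

Finally, $\int_0^1\tau(1-\tau)^{-1/2}d\tau=4/3$ and $4\sqrt2/3<2$. ∎

**Lemma 2.** *Suppose $\nu_i\le\alpha\rho$ for all $i$, where $\rho$ is a probability measure and $\alpha\ge1$. Let $F$ be symmetric, with values in a separable Hilbert space and differences at most $c$. Then*
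$$\mathbb E\|F(Z)-F(Z')\|\le2c\sqrt{N\alpha}.$$

*Proof.* We have
$$1+\chi=\frac1N\sum_i\int g_i\,d\nu_i\le\alpha\int\frac1N\sum_ig_i\,d\rho=\alpha,$$
where the densities are chosen nonnegative and with average one everywhere. Applying Lemma 1 to $\langle F,e\rangle$ for unit vectors $e$ gives
$$\|\mathbb EF(Z)-\mathbb EF(Z')\|^2\le4c^2N(\alpha-1).$$

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the variance of a function of independent variables by half the sum of its mean squared changes when one coordinate is redrawn. Summing it over an orthonormal basis gives $\mathbb E\|F(Z)-\mathbb EF(Z)\|^2\le Nc^2/2$, and likewise for $Z'$. By independence,
$$\mathbb E\|F(Z)-F(Z')\|^2\le Nc^2+4c^2N(\alpha-1)\le4c^2N\alpha.\qquad∎$$

The last lemma is a variant of Le Cam's Poissonization argument.

**Lemma 3.** $\mathbb E\,W(\mu_Z,\nu)\le2\,\mathbb E\,W(\hat\nu_N,\nu)$.

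*Proof.* Draw $I_1,\dots,I_N$ independently and uniformly from $[N]$, independently of $Z$. Set $X_j=Z_{I_j}$ at the first occurrence of each index. At later occurrences, draw $X_j$ afresh from $\nu_{I_j}$. Given the indices, the $X_j$ are independent with laws $\nu_{I_j}$, so $X\sim\nu^{\otimes N}$.

Each index occurs once in expectation, and occurs at least once with probability $\theta=1-(1-1/N)^N\ge1/2$. Thus $\mathbb E[\mu_X\mid Z]=\theta\mu_Z+(1-\theta)\nu$. Convexity and homogeneity give $\theta W(\mu_Z,\nu)\le\mathbb E[W(\mu_X,\nu)\mid Z]$. Take expectations. ∎

## Appendix B: Quantitative Propagation of Chaos

*Proof of Theorems 1 and 2.* Fix $\boldsymbol\pi$ and $n\in\{N,\infty\}$. Let $(\bar s_t,\mu_t)$ be as in (2) under the mixture $\bar\pi$. Set
$$\epsilon_t=3B\sqrt{A^t/N}\quad\text{if }n=N,\qquad\epsilon_t=2M_N\quad\text{if }n=\infty.$$

**Auxiliary agents.** Introduce $N$ agents $(\bar x^i,\bar y^i,\bar u^i)$ that follow the agent dynamics in (2), driven by this same $(\bar s_t,\mu_t)$. Agent $i$ uses the policy $\pi^i$, the seed $\omega^i$ and the initial state $\bar x_0^i=x_0^i$. Also take $\bar s_0=s_0$.

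At each time, draw first the pairs of original and auxiliary observations, then the pairs of actions, and then the pairs of next states, including the common state. Each pair is drawn from an optimal coupling of its two prescribed laws, conditionally independently given the earlier draws. Both systems then have their prescribed marginal laws.

The measure $\mu_t$ is a function of $\bar s_{0:t-1}$, so the auxiliary agents do not feed back into $\bar s$. Given $\bar s_{0:t}$, their trajectories up to $\bar u_t^i$ are therefore independent. Let $\nu_t^i$ be the conditional law of $\bar x_t^i$. Conditioned on choosing policy $i$, the representative agent has the law of auxiliary agent $i$. Hence

$$\mu_t=\frac1N\sum_i\nu_t^i.\tag{4}$$

Write $\bar\mu_t^N=\frac1N\sum_i\delta_{\bar x_t^i}$.

**Sampling error.** Let $(K,z)$ be any of $(P,(\bar x_t^i,\bar u_t^i,\bar s_t))$, $(P^y,(\bar x_t^i,\bar s_t))$ and $(P^s,\bar s_t)$. We claim that

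$$\mathbb E\,W\big(K(z,\bar\mu_t^N),K_n(z,\mu_t)\big)\le L_K\epsilon_t.\tag{5}$$

Condition on $\bar s_{0:t}$. For $n=\infty$, Lemma 3 and (4) give $\mathbb E\,W(\bar\mu_t^N,\mu_t)\le\epsilon_t$, and (5) follows from Assumption 1.

For $n=N$, define $\rho_0=\mu_0$ and $\rho_{k+1}=\int R_N(x,\bar s_k,\mu_k)\,\rho_k(dx)$. Assumption 3 gives $P_N\le AR_N$, so
$$\nu_{k+1}^i\le A\int R_N(x,\bar s_k,\mu_k)\,\nu_k^i(dx).$$
By induction, $\nu_t^i\le A^t\rho_t$ for all $i$. For a shared profile we have $\nu_t^i=\mu_t$, so this domination holds with $A=1$ and $\rho_t=\mu_t$, without Assumption 3.

Let $Z$ be the vector $(\bar x_t^j)_j$ with coordinate $i$ replaced by a fresh draw from $\nu_t^i$. For $K=P^s$, no replacement is needed. Then $Z\sim\bigotimes_j\nu_t^j$ is conditionally independent of $z$, and $W(\bar\mu_t^N,\mu_Z)\le1/N$.

Now condition on $z$ as well, take $\Phi$ from Assumption 2, and draw $Z'\sim\mu_t^{\otimes N}$ independently. The function $x\mapsto\Phi(\mu_x)$ on $\mathcal X^N$ is symmetric and has differences at most $BL_K/N$. Convexity of $W$, (4) and Lemma 2 give

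$$\mathbb E\,W\big(K(z,\mu_Z),K_N(z,\mu_t)\big)\le\mathbb E\|\Phi(\mu_Z)-\Phi(\mu_{Z'})\|\le2BL_K\sqrt{A^t/N}.$$

Adding the replacement error $L_K/N$ proves (5).

Similarly, for 1-Lipschitz $f$, the real function $x\mapsto f(\bar s_t,\mu_x)$ has differences at most $1/N$. Lemma 2 and Jensen's inequality give, for $n=N$,

$$\mathbb E\big|f(\bar s_t,\bar\mu_t^N)-f_N(\bar s_t,\mu_t)\big|\le\epsilon_t.\tag{6}$$

**Error recursion.** Define
$$a_t=\frac1N\sum_i\mathbb E\,d(x_t^i,\bar x_t^i),\qquad b_t=\mathbb E\,d(s_t,\bar s_t),\qquad e_t=2a_t+b_t+\epsilon_t.$$
Matching agents by their indices gives $\mathbb E\,W(\mu_t^N,\bar\mu_t^N)\le a_t$. Since the couplings are optimal, Assumption 1 and (5) give in turn

$$
\begin{aligned}
\frac1N\sum_i\mathbb E\,d(y_t^i,\bar y_t^i)&\le L_ye_t,\\
\frac1N\sum_i\mathbb E\,d(u_t^i,\bar u_t^i)&\le L_\Pi L_y\sum_{k\le t}e_k,\\
a_{t+1}&\le L_Pe_t+L_PL_\Pi L_y\sum_{k\le t}e_k,\\
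b_{t+1}&\le L_se_t.
\end{aligned}
$$

With $p=2L_P+L_s$ and $q=2L_PL_\Pi L_y$, we obtain
$$e_0=\epsilon_0,\qquad e_{t+1}\le pe_t+q\sum_{k\le t}e_k+\epsilon_{t+1}.$$

We show by induction that

$$e_t\le\sum_{k=0}^t\Lambda^{t-k}\epsilon_k.\tag{7}$$

After inserting (7) up to time $t$ into the recursion, the coefficient of $\epsilon_{t-m}$ is
$$p\Lambda^m+q\sum_{l=0}^m\Lambda^l\le\Lambda^m\Big(p+\frac{q\Lambda}{\Lambda-1}\Big)\le\Lambda^{m+1},$$
by (3). This proves (7) at time $t+1$.

By the triangle inequality, the left side of each theorem is at most $b_t+a_t+\epsilon_t\le e_t$. For Theorem 1 this uses (6), and for Theorem 2 it uses $\mathbb E\,W(\bar\mu_t^N,\mu_t)\le\epsilon_t$. Both theorems now follow from (7). ∎

## Appendix C: Approximate Optimality in the Finite System

*Proof of Corollary 1.* The oscillation of $r$ is at most $2L_r$, and $r_n$ is an average of values of $r$. Appendix B therefore gives
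$$|J^N(\boldsymbol\pi)-\bar J_n(\bar\pi)|\le L_r\sum_t\gamma^t\min(2,e_t).$$

The geometric sums satisfy
$$\sum_{k\le t}\Lambda^{t-k}A^{k/2}\le\frac{\kappa^{t+1}}{|\Lambda-\sqrt A|},\qquad\sum_{k\le t}\Lambda^k\le\frac{\Lambda^{t+1}}{\Lambda-1}.$$
Since $\min(2,Cx)\le C\min(1,x)$ for $C\ge2$, we obtain $|J^N(\boldsymbol\pi)-\bar J_n(\bar\pi)|\le\Delta_n$ for every profile.

Every mixture lies in $\Pi$, and every $\pi\in\Pi$ has the same value as the mixture of its shared profile. This proves the bound on the optimal values. If $\pi$ is $\eta$-optimal, then for every $\boldsymbol\pi$ with mixture $\bar\pi$,
$$J^N(\pi)\ge\bar J_n(\pi)-\Delta_n\ge\bar J_n(\bar\pi)-\eta-\Delta_n\ge J^N(\boldsymbol\pi)-\eta-2\Delta_n.$$

For a subclass of shared policies, use $|J^N(\pi')-\bar J_n(\pi')|\le\Delta_n$ in the same way, with $A=1$. ∎

## Appendix D: Dynamic Programming

*Proof of Theorem 3.* Drawing $N$ independent pairs from an optimal coupling of $\mu$ and $\nu$ gives $\mathbb E\,W(\hat\mu_N,\hat\nu_N)\le W(\mu,\nu)$. By convexity, $P_N,P_N^y,r_N$ therefore have the same Lipschitz constants as $P,P^y,r$.

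Equip $\check\Pi$ with the metric $d_\infty(\check\pi,\check\pi')=\sup_yW(\check\pi(y),\check\pi'(y))$. It is compact by Arzelà–Ascoli, since $\mathcal Y$ and $\mathcal P(\mathcal U)$ are compact. Coupling states, observations, actions and next states successively gives

$$W\big(T_n(\mu,\check\pi),T_n(\nu,\check\pi')\big)\le2L_P(1+L_\Pi L_y)W(\mu,\nu)+L_Pd_\infty(\check\pi,\check\pi').$$

Thus the Bellman operator maps $C(\mathcal P(\mathcal X))$ to itself, and it is a $\gamma$-contraction. Let $V$ be its fixed point. A jointly continuous function maximized over a fixed compact metric space has a Borel maximizer, by the measurable maximum theorem.

Along any policy in $\Pi_0$ we have $V(\mu_t)\ge r_n(\mu_t)+\gamma V(\mu_{t+1})$, with equality for the maximizer. Multiplying by $\gamma^t$ and summing proves optimality, since $V$ is bounded. ∎

## Appendix E: Constructions for the Lower Bounds

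**An amplifier.** Both parts of Theorem 4 use the following construction. The spaces $\mathcal Y$ and $\mathcal S$ are points, $\mathcal U$ is finite with the discrete metric, and $L=\Lambda/2\ge1$.

Let $E$ be a compact metric space of diameter at most one, and let $\phi:\mathcal P(E)\to[0,1]$ be 1-Lipschitz. Let $Q(w,u)$ be a kernel on $E$. We assume either that $Q$ does not depend on $w$, or that $Q$ is deterministic and $E$ has the discrete metric.

Give $\mathcal X=[0,1]\times E$ the maximum metric and write its points as $(v,w)$. All agents start from $(0,w_0)$. With $\mu^E$ the second marginal of $\mu$, define

$$
\begin{aligned}
\Psi(\mu)&=\max\Big(\int v\,d\mu,\ \phi(\mu^E)\Big),\\
P((v,w),u,\mu)&=\delta_{\min(1,\,L(v+\Psi(\mu)))}\otimes Q(w,u),\\
r(\mu)&=-\int v\,d\mu.
\end{aligned}
$$

The function $\Psi$ is 1-Lipschitz. The new first coordinates for two sets of arguments therefore differ by at most $L(d(x,x')+W(\mu,\mu'))$. If $Q$ does not depend on $w$, the second coordinate adds at most $d(u,u')$ to the transport cost. In the deterministic case, the second coordinates differ by at most $d(x,x')+d(u,u')$, and we take the maximum of the two bounds.

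In both cases $L_P=L$ is valid, so (3) holds. Assumption 2 holds with $\Phi=L\Psi$ and $B=1$, and Assumption 3 holds with $A=|\mathcal U|$.

In the finite system and in the limiting system, all agents have the same first coordinate $v_t$. Writing $\phi_t$ for the value of $\phi$ at time $t$, we have
$$v_{t+1}=\min\big(1,L(v_t+\max(v_t,\phi_t))\big).$$
If $\phi_t=0$ for all $t$, the reward is always zero. In general $v_{t+1}\ge\min(1,\max(\Lambda v_t,\phi_t))$, so

$$v_t\ge\min(1,\Lambda^{t-k-1}\phi_k)\qquad\text{for }k<t.\tag{8}$$

**Lemma 4.** *Let $1\le\ell\le N/2$ and $\xi\sim\mathrm{Bin}(N,p)$, with any $p\in[0,1]$. Then $\mathbb P(|\xi-\ell|\ge\sqrt\ell/4)\ge1/100$.*

*Proof.* Put $b=Np-\ell$, $\sigma^2=Np(1-p)$ and $m=\mathbb E(\xi-\ell)^2=b^2+\sigma^2$. Since $p(1-p)$ is 1-Lipschitz, $\sigma^2\ge\ell/2-|b|$. Hence $m\ge\ell/2-1/4\ge\ell/4\ge1/4$.

The fourth central moment of $\xi$ is at most $3\sigma^4+\sigma^2$, so
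$$\mathbb E(\xi-\ell)^4\le8(b^4+3\sigma^4+\sigma^2)\le8(3m^2+4m^2)=56m^2.$$
The Paley–Zygmund inequality gives $\mathbb P((\xi-\ell)^2\ge m/4)\ge(3/4)^2/56>1/100$. ∎

*Proof of Theorem 4(a).* Let $E$ be the set of words of length at most $T$ over $\mathcal U=[A]$, with the discrete metric, and let $w_0$ be the empty word. The kernel $Q$ appends the chosen action until the length reaches $T$, and then leaves the word unchanged. Let $\lambda_k$ be uniform on the words of length $k$, and set
$$\phi(\nu)=\min_{0\le k\le T}\|\nu-\lambda_k\|_{\rm TV}.$$

If the $N=A^T$ agents spell distinct words of length $T$, then $\phi_t=0$ at all times. Thus $\sup_{\Pi^N}J^N=0$.

Under a shared policy the agents' words are i.i.d., since there are no observations. Fix $1\le k\le T$ and put $\ell=N/A^k$. Let $\xi_w$ count the agents holding the word $w$ at time $k$. Each $\xi_w$ is binomial. The measures $\lambda_j$ with $j\ne k$ are at distance one from the empirical law, so
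$$\phi_k=\frac1{A^k}\sum_{|w|=k}\frac{|\xi_w-\ell|}{2\ell}.$$

For any $\theta>0$, concavity of $x\mapsto\min(1,\theta x)$ and Lemma 4 give
$$\mathbb E\min(1,\theta\phi_k)\ge\frac1{100}\min\Big(1,\frac\theta{8\sqrt\ell}\Big)\ge\frac1{800}\min\Big(1,\theta\sqrt{A^k/N}\Big).$$

Apply (8) at time $t+2$, first with $k=1$ and then with $k=\min(t+1,T)$. This bounds $800\,\mathbb Ev_{t+2}$ from below by $\min(1,\Lambda^tN^{-1/2})$ and by $\min(1,A^{t/2}N^{-1/2})$, respectively. Therefore
$$\mathbb Ev_{t+2}\ge\frac1{800}\min(1,\kappa^tN^{-1/2}).$$
Summing with weights $\gamma^{t+2}$ proves the claim. ∎

*Proof of Theorem 4(b).* Let $E=[0,1]^D$ with the maximum metric and Lebesgue measure $\lambda$. Take $w_0=0$, $\mathcal U=\{0,1\}$, $Q(w,0)=\delta_0$ and $Q(w,1)=\lambda$. Set
$$\phi(\nu)=\min\big(W(\nu,\delta_0),W(\nu,\lambda)\big).$$
Write $\Omega=\Omega_\Lambda(N^{-1/D})$. Add the bonus $\beta\int w^{(1)}d\mu$ to the reward, where $w^{(1)}$ is the first coordinate of $w$ and $\beta=(1-\gamma)\gamma^2\Omega/32\le1$.

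Every limiting mean field has the form $\delta_v\otimes\nu$, so $M_N\le C_DN^{-1/D}$. In the limiting system, the reward at time $t\ge1$ is at most $\frac\beta2\mathbb P(\bar u_{t-1}=1)$. Always playing 1 attains $\beta/2$, because then $\phi_t=0$ for all $t$. The maximizers of $\bar J_\infty$ are therefore exactly the policies that always play 1 almost surely.

In the finite system, always playing 0 has value zero. Under a maximizer of $\bar J_\infty$, the second marginal at time 1 is $\hat\lambda_N$. Any $N$ balls of radius $\frac14N^{-1/D}$ cover volume at most $2^{-D}\le\frac12$. Hence $W(\hat\lambda_N,\lambda)\ge\frac18N^{-1/D}$ surely.

Also, $W(\hat\lambda_N,\delta_0)$ is at least the sample mean of the first coordinate. By symmetry, this mean is at least $\frac12$ with probability at least $\frac12$. Thus $\phi_1\ge\frac18N^{-1/D}$ with probability at least $\frac12$. By (8),

$$J^N(\pi)\le-\frac{\gamma^2}{16}\,\Omega+\frac\beta{1-\gamma}=-\frac{\gamma^2}{32}\,\Omega.\qquad∎$$

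With $\beta=0$, this model does not depend on $N$. Always playing 1 is still optimal in the limiting system, and it loses at least $\gamma^2\Omega_\Lambda(N^{-1/D})/16$ for every $N$.

*Proof of Proposition 1.* Take $\mathcal X=[N]$ with the discrete metric, let $\mu_0$ be uniform, and let the other spaces be points. Set $P(x,u,\mu)=\mu$, so that each agent copies the state of a uniformly chosen agent. Let $f(\mu)=\|\mu-\mu_0\|_{\rm TV}$. For an empirical measure of $N$ points, $f$ is the fraction of empty sites.

Since $P_N=P$, the resampled system has $\mu_1=\mu_0$, and $f_N(\mu_1)=(1-1/N)^N\to e^{-1}$.

In the finite system, a site initially holds $\xi\sim\mathrm{Bin}(N,1/N)$ agents. It is empty at time 1 with conditional probability $(1-\xi/N)^N$. As $\xi$ converges in law to a Poisson variable of mean one,
$$\mathbb Ef(\mu_1^N)\to\sum_{k\ge0}\frac{e^{-1}}{k!}e^{-k}=e^{1/e-1}.\qquad∎$$
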